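\documentclass{article}
\usepackage{amsmath,amssymb,amsthm,fullpage,times}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{definition}{Definition}
\newtheorem{corollary}{Corollary}
\newcommand{\opt}{C_{opt}}
\newcommand{\hl}{\hat{\ell}}

\title{Optimal Consistency--Robustness Trade-offs for Coordination Mechanisms in General Non-Atomic Congestion Games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider coordination mechanisms that raise the latencies of a non-atomic congestion game, keeping them monotone, on the basis of a predicted demand. Christodoulou, Christoforidis, Sgouritsa and Vlachos gave a $1$-consistent and $2$-robust mechanism for parallel links with affine latencies. For general games with polynomial latencies of degree $d$, where performance is measured at potential-minimizing equilibria, they obtained $1$-consistency with robustness $(d+1)^2$.

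We determine the exact trade-off in the general setting, for every class of latencies that contains the constants and satisfies standard smoothness and convexity assumptions. For polynomials, the optimal robustness of a $1$-consistent mechanism is $d+1$. For affine latencies, the optimal consistency at robustness $\beta\in[4/3,2]$ is $\beta^2/(4\beta-4)$. For polynomials we also settle the trade-off in general games when robustness is measured at the worst equilibrium. Finally, on affine parallel links, and with respect to all equilibria, we show that the optimal consistency at robustness $2-\delta$ is $1+\delta^2/12+O(\delta^{5/2})$, and that consistency $6/5$ is compatible with robustness $4/3$.
\end{abstract}

\section{Introduction}

Users of a congested network choose routes that are good for themselves, and the resulting flow can be costly for the population. The Price of Anarchy (PoA) \cite{KP99} measures this loss. In non-atomic congestion games it equals $4/3$ for affine latencies \cite{RT02}, and for general classes of latencies it is determined by Pigou's two-link network \cite{Rou03}.

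A coordination mechanism (CM) \cite{CKN09,CMP14} tries to reduce the loss by raising latencies before the demand is known. The added delay counts towards the social cost, so an intervention that helps at one demand may hurt at another. A prediction tells the designer which demand to aim for. The mechanism is then judged by its approximation ratio when the prediction is correct (\emph{consistency}) and when it is arbitrary (\emph{robustness}).

Christodoulou, Christoforidis, Sgouritsa and Vlachos \cite{CCSV25} proved that their \textsc{MinCharge} mechanism is $1$-consistent and $2$-robust on parallel links with affine latencies, and that $1$-consistency rules out any smaller robustness. In later work \cite{CCSV26} they treated general games with polynomial latencies of degree $d$. There, their $1$-consistent mechanism has robustness guarantee $(d+1)^2$, which is $4$ for affine latencies. We ask whether general games really require a larger robustness than parallel links, and how much robustness can be gained by relaxing consistency.

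\subsection{Our Results}

As in \cite{CCSV26}, we measure consistency and robustness at the equilibria that minimize the potential, and we use the term \emph{PoA-robustness} for the guarantee at the worst equilibrium. On parallel links every equilibrium minimizes the potential, so there these measures agree with those of \cite{CCSV25}. Modified latencies are always non-decreasing. For an integer $d\ge1$ and $\gamma\in[1,d+1]$, let
\begin{equation}\label{eq:curves}
h_d(\gamma)=\gamma-d\Big(\frac{\gamma}{d+1}\Big)^{1+1/d},\qquad
\alpha_d(\gamma)=\frac1{h_d(\gamma)},\qquad
\beta_d(\gamma)=\frac{\gamma}{h_d(\gamma)},
\end{equation}
\begin{equation}\label{eq:B}
B_d(\gamma)=\begin{cases}
\Big(1-d\big(\tfrac{\gamma}{d+1}\big)^{1+1/d}\Big)^{-1}, & \gamma^{d+1}\le d+1,\\
\gamma^{d+1}, & \text{otherwise.}
\end{cases}
\end{equation}
For polynomials of degree at most $d$, the \textsc{Potential} mechanism of \cite[Theorems 1 and 2]{CCSV26} is $\alpha_d(\gamma)$-consistent, $\gamma(d+1)$-robust and $B_d(\gamma)$-PoA-robust.

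\begin{itemize}
\item In Section~\ref{sec:general} we characterize the achievable pairs of consistency and robustness in general games, for every class of standard latencies (see Section~\ref{sec:prelim}) that contains the constants. The characterization is a condition on Pigou networks, and one mechanism, \textsc{Tangent}, is optimal for all such classes (Theorem~\ref{thm:main}). For polynomials, the optimal robustness at consistency $\alpha_d(\gamma)$ is $\beta_d(\gamma)\le d+1$ (Corollary~\ref{cor:poly}). This is strictly below both $\gamma(d+1)$ and $B_d(\gamma)$ for every $\gamma>1$. In particular, $1$-consistency and $2$-robustness are achievable in every affine game. The lower bound uses multi-commodity networks.

\item In Section~\ref{sec:worst} we prove that no $\alpha_d(\gamma)$-consistent mechanism for general games has PoA-robustness below $B_d(\gamma)$, and that \textsc{Tangent} attains this value too (Theorem~\ref{thm:worst}). This lower bound uses congestion games that are not given by a network.

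\item In Section~\ref{sec:parallel} we return to the model of \cite{CCSV25}, any number of affine parallel links, and show that it admits a strictly better trade-off than general games (Theorem~\ref{thm:parallel}). The optimal consistency at robustness $2-\delta$ is $1+\delta^2/12+O(\delta^{5/2})$. We also give a $6/5$-consistent mechanism that is $4/3$-robust, so it keeps the worst-case guarantee of the unmodified network. We do not determine the entire curve for parallel links: at robustness $4/3$ our bounds on the consistency are $21/20$ and $6/5$.
\end{itemize}

\subsection{Related Work}

The closest papers are \cite{CCSV25,CCSV26}. Their authors have also extended the tight bound of $2$ on parallel links to $d+1$ for polynomials; see the account in \cite[Section 1.2]{CCSV26}. In general games, requiring \emph{every} equilibrium to be optimal under a correct prediction is incompatible with bounded robustness \cite[Theorem 5]{CCSV26}, which is the reason for selecting equilibria. That paper also treats atomic games, error tolerance and a threshold-sensitive refinement of its analysis. Our comparison is with the worst-case guarantees of its Theorems 1 and 2.

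{\bf Interventions.} CMs were introduced in \cite{CKN09} and applied to selfish routing in \cite{CMP14}; see also \cite{WYC16}. Without predictions, \cite{CMP14} beats $4/3$ on affine parallel links by a margin that depends on the number of links. The idea of freezing a link and releasing it at a higher rate, which we use in Section~\ref{sec:parallel}, comes from that paper. \textsc{Tangent} follows the template of \cite{CCSV26}: minimize an auxiliary potential at the predicted demand, and switch to the auxiliary latencies above the resulting loads. Auxiliary potentials of this kind appear in the study of approximate equilibria \cite{CKS11}. Our contributions in Section~\ref{sec:general} are the choice of the auxiliary latencies, the tight robustness analysis and the lower bound.

{\bf Inefficiency of equilibria.} Theorem~\ref{thm:main} is a two-parameter analogue of Roughgarden's theorem that Pigou networks determine the PoA \cite{Rou03}. Our upper bound adapts the variational argument of Correa, Schulz and Stier-Moses \cite{CSS04}, who analyzed potential minimizers under capacities and discontinuous latencies. The bad equilibria of Section~\ref{sec:worst} are modeled on the two-strategy instances of \cite{CKS11}.

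{\bf Algorithms with predictions.} For the consistency--robustness framework see \cite{LV21}. Demand predictions were used to improve the PoA of cost-sharing protocols in \cite{GKST22}.

\section{Preliminaries}\label{sec:prelim}

{\bf The setting.} A game has a finite set $E$ of edges with latencies $\ell_e$, and a finite set of commodities. Commodity $i$ has a non-empty family $\mathcal P_i$ of subsets of $E$, called paths. In a \emph{network game}, $\mathcal P_i$ consists of the simple paths between two vertices of a directed graph. A flow $f$ for a demand $r=(r_i)\ge0$ distributes $r_i$ over $\mathcal P_i$ for every $i$, and $f_e$ is the load it puts on $e$. We write $c_e(x)=x\ell_e(x)$ and $C(f)=\sum_ec_e(f_e)$, and $\opt(r)$ for the least cost of a flow for $r$. We use $(x)_+$ for $\max\{x,0\}$.

{\bf Standard latency functions.} A latency $\ell:[0,\infty)\to[0,\infty)$ is \emph{standard} if it is non-decreasing and continuously differentiable, and either $\ell$ is constant or $c(x)=x\ell(x)$ is strictly convex. In the latter case $\ell$ is strictly increasing. In both cases $c'\ge\ell$ and $c'(0)=\ell(0)$. All original latencies in this paper are standard. Polynomials always have non-negative coefficients, so they are standard.

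{\bf Coordination mechanisms.} Given a game and a predicted demand $\bar r$, a CM chooses real-valued, non-decreasing, left-continuous latencies $\hl_e\ge\ell_e$. The cost of a flow becomes $\hat C(f)=\sum_ef_e\hl_e(f_e)$, while $\opt$ still refers to the original latencies. We write $\hl_e(x^+)$ for the right limit at $x$. A commodity that is not expected to appear has predicted demand zero.

{\bf Equilibria.} A flow $f$ is a \emph{Nash flow}, or user equilibrium \cite{BS94}, if for every commodity, every path $P$ that it uses and every other path $Q$ available to it,
\begin{equation}\label{eq:nash}
\sum_{e\in P\setminus Q}\hl_e(f_e)\le\sum_{e\in Q\setminus P}\hl_e(f_e^+).
\end{equation}
A \emph{potential minimizer} is a flow that minimizes $\hat\Phi(f)=\sum_e\int_0^{f_e}\hl_e(x)\,dx$ among the flows for its demand. One exists by compactness. We say that prices $(p_e)_{e\in E}$ \emph{support} $f$ if every commodity uses only paths of minimum total price. Equivalently, $\sum_ep_ef_e\le\sum_ep_eg_e$ for every flow $g$ for the same demand.

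\begin{lemma}\label{lem:prices}
A flow $f$ is a potential minimizer if and only if it is supported by some prices $p_e\in[\hl_e(f_e),\hl_e(f_e^+)]$. Every potential minimizer is a Nash flow.
\end{lemma}

An \emph{extension-parallel network} is a single-commodity network that is a single edge, or two such networks in parallel, or one such network in series with a single edge. Parallel links are a special case.

\begin{lemma}\label{lem:ep}
On an extension-parallel network every Nash flow is a potential minimizer.
\end{lemma}

Both lemmas are proved in Appendix~\ref{app}. The second is a non-atomic counterpart of a result of Fotakis \cite{Fot10}.

{\bf Learning-augmented framework.} A CM is \emph{$\alpha$-consistent} if, for every $\bar r$, every potential minimizer $f$ for $\bar r$ has $\hat C(f)\le\alpha\opt(\bar r)$. It is \emph{$\beta$-robust} if, for all $\bar r$ and $r$, every potential minimizer $f$ for $r$ has $\hat C(f)\le\beta\opt(r)$. It is \emph{$\beta$-PoA-robust} if the last inequality holds for all Nash flows. A $\beta$-robust CM is $\beta$-consistent, so it suffices to consider $\alpha\le\beta$.

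\section{An Optimal Learning-Augmented Mechanism for General Games}\label{sec:general}

We first state the characterization (Theorem~\ref{thm:main}). We then define and analyze the mechanism (Lemma~\ref{lem:upper}), prove the matching lower bound (Lemma~\ref{lem:lower}), and evaluate the result for polynomials.

\subsection{Characterization of Achievable Guarantees}

A \emph{Pigou instance} $(\ell,x,p)$ routes $x>0$ units over two links, one with latency $\ell$ and one with constant latency $p\ge\ell(x)$. Its optimal cost is
\[
H(x,p)=\min_{0\le y\le x}\{c(y)+p(x-y)\}.
\]
We also set $H(0,p)=0$. As a function of $p$, the value $H(x,p)$ is continuous and non-decreasing, and $H(x,p)/p$ is non-increasing for $p>0$.

Informally, the designer has two options in such an instance. Leaving all users on the first link costs $c(x)$. Diverting some of them requires a latency of $p$ on the first link beyond a threshold, and under a wrong prediction all $x$ units may pay it.

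\begin{definition}
A pair $(\alpha,\beta)$ is \emph{admissible} for a class $\mathcal L$ of latencies if every Pigou instance with $\ell\in\mathcal L$ satisfies
\begin{equation}\label{eq:adm}
c(x)\le\alpha H(x,p)\qquad\text{or}\qquad px\le\beta H(x,p).
\end{equation}
\end{definition}

\begin{theorem}\label{thm:main}
Let $\mathcal L$ be a class of standard latencies that contains all constants, and let $1\le\alpha\le\beta$. The following are equivalent.
\begin{enumerate}
\item[(i)] The pair $(\alpha,\beta)$ is admissible for $\mathcal L$.
\item[(ii)] \textsc{Tangent}$(\alpha)$ is $\alpha$-consistent and $\beta$-robust on all games with latencies in $\mathcal L$.
\item[(iii)] Some CM is $\alpha$-consistent and $\beta$-robust on all multi-commodity network games with latencies in $\mathcal L$.
\end{enumerate}
On extension-parallel networks, both guarantees in (ii) hold for every Nash flow.
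\end{theorem}

Lemma~\ref{lem:upper} shows that (i) implies (ii), which clearly implies (iii). Potential minimizers exist and are Nash flows, so Lemma~\ref{lem:lower} shows that (iii) implies (i). The last sentence follows from Lemma~\ref{lem:ep}.

\subsection{The \textsc{Tangent} Mechanism}

Fix $\alpha\ge1$. For a standard latency $\ell$, let $\phi(0)=\ell(0)$ and, for $x>0$,
\begin{equation}\label{eq:phi}
\phi(x)=\max\Big\{\ell(x),\ \sup_{0\le y<x}\frac{c(x)/\alpha-c(y)}{x-y}\Big\}.
\end{equation}
When $\phi(x)>\ell(x)$, it is the slope of a tangent to $c$ through the point $(x,c(x)/\alpha)$. For $\alpha=1$ we get the marginal cost $\phi=c'$.

\begin{lemma}\label{lem:phi}
The function $\phi$ has the following properties.
\begin{enumerate}
\item[(a)] $\ell\le\phi\le c'$. For $x>0$ and $p\ge\ell(x)$, we have $c(x)\le\alpha H(x,p)$ if and only if $p\ge\phi(x)$.
\item[(b)] $\phi$ is continuous. It equals $\ell$ if $\ell$ is constant, and is strictly increasing otherwise.
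\item[(c)] If $x\ge 0$ and $\ell(x)\le p\le\phi(x)$, then $c(y)+p(x-y)\ge H(x,p)$ for all $y\ge0$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) The quotient in \eqref{eq:phi} is at most $(c(x)-c(y))/(x-y)\le c'(x)$. It is at most $p$ exactly when $c(y)+p(x-y)\ge c(x)/\alpha$, and this inequality is automatic for $y=x$.

(b) The claim is immediate if $\ell$ is constant or $\alpha=1$, so assume neither. Write $y=zx$. When $x$ ranges over a compact subinterval of $(0,\infty)$, there is $z_0<1$ such that the quotient is negative for all $z\in(z_0,1)$. We may therefore replace the supremum by a maximum over $z\in[0,z_0]$, which gives continuity on $(0,\infty)$. Continuity at $0$ follows from $\ell\le\phi\le c'$.

Now let $x<x'$. If $\phi(x)=\ell(x)$, then $\phi(x')\ge\ell(x')>\phi(x)$. Otherwise the supremum is attained at some $y\in(0,x)$. The function $u\mapsto c(u)/\alpha-c(y)-\phi(x)(u-y)$ is convex, negative at $y$ and zero at $x$. Hence it is positive at $x'$, which gives $\phi(x')>\phi(x)$.

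(c) For $y\le x$ this is the definition of $H$. For $y>x$, convexity and $p\le c'(x)$ give $c(y)+p(x-y)\ge c(x)\ge H(x,p)$.
\end{proof}

We write $\phi_e$ and $H_e$ for the functions associated with $\ell_e$.

\begin{definition}[\textsc{Tangent} Mechanism]
Given $\alpha\ge1$ and $\bar r$, let $\bar f$ minimize $\sum_e\int_0^{f_e}\phi_e(x)\,dx$ among the flows for $\bar r$. The mechanism \textsc{Tangent}$(\alpha)$ sets
\[
\hl_e(x)=\begin{cases}\ell_e(x), & x\le\bar f_e,\\ \phi_e(x), & x>\bar f_e.\end{cases}
\]
\end{definition}

By Lemma~\ref{lem:phi} this is a CM. It leaves constant latencies unchanged, and all other $\hl_e$ are strictly increasing. It does not depend on $\beta$, on $\mathcal L$, or on commodities of predicted demand zero.

\begin{lemma}[Upper bound]\label{lem:upper}
If $1\le\alpha\le\beta$ and $(\alpha,\beta)$ is admissible for $\mathcal L$, then \textsc{Tangent}$(\alpha)$ is $\alpha$-consistent and $\beta$-robust on all games with latencies in $\mathcal L$.
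\end{lemma}

\begin{proof}
Both guarantees come from one lower bound on the optimum. Let $f$ be a flow for $r$ that is supported by prices $p_e\in[\ell_e(f_e),\phi_e(f_e)]$, and let $f^*$ be optimal for $r$. By Lemma~\ref{lem:phi}(c),
\begin{equation}\label{eq:key}
\opt(r)\ge\sum_e\big(c_e(f_e^*)+p_e(f_e-f_e^*)\big)\ge\sum_eH_e(f_e,p_e).
\end{equation}

{\bf Consistency.} Lemma~\ref{lem:prices}, applied to the continuous latencies $\phi_e$, shows that the prices $\bar p_e=\phi_e(\bar f_e)$ support $\bar f$. Since $\bar p_e=\hl_e(\bar f_e^+)$, the flow $\bar f$ also minimizes $\hat\Phi$. By Lemma~\ref{lem:phi}(a) and \eqref{eq:key},
\[
\hat C(\bar f)=\sum_ec_e(\bar f_e)\le\alpha\sum_eH_e(\bar f_e,\bar p_e)\le\alpha\opt(\bar r).
\]
Let $f$ be another potential minimizer for $\bar r$. The terms of $\hat\Phi$ for non-constant edges are strictly convex, so $f$ and $\bar f$ have the same loads on these edges. A constant edge contributes equally to $\hat\Phi$ and to $\hat C$. Hence $\hat\Phi(f)=\hat\Phi(\bar f)$ implies $\hat C(f)=\hat C(\bar f)$.

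{\bf Robustness.} We claim that for every $\ell\in\mathcal L$ and $x\ge0$,
\begin{equation}\label{eq:local}
px\le\beta H(x,p)\qquad\text{whenever }\ell(x)\le p\le\phi(x).
\end{equation}
We may assume $x>0$. If $p<\phi(x)$, the first alternative in \eqref{eq:adm} fails by Lemma~\ref{lem:phi}(a), so the second holds. The case $p=\phi(x)>\ell(x)$ follows by continuity in $p$. If $p=\phi(x)=\ell(x)$, then $px=c(x)\le\alpha H(x,p)\le\beta H(x,p)$.

Let $f$ be a potential minimizer for any demand $r$, with prices $p_e$ as in Lemma~\ref{lem:prices}. They lie in $[\ell_e(f_e),\phi_e(f_e)]$, because $\ell_e\le\hl_e\le\phi_e$ and $\phi_e$ is continuous. By \eqref{eq:local} and \eqref{eq:key},
\[
\hat C(f)\le\sum_ep_ef_e\le\beta\sum_eH_e(f_e,p_e)\le\beta\opt(r).\qedhere
\]
\end{proof}

The lower bound holds even if the designer may pick the best Nash flow at every demand.

\begin{lemma}[Lower bound]\label{lem:lower}
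Suppose that a Pigou instance $(\ell,x,p)$ violates \eqref{eq:adm}. Then there are a network game, whose latencies are $\ell$ and constants, and a prediction $\bar r$ for which no CM has both a Nash flow of cost at most $\alpha\opt(\bar r)$ at $\bar r$ and a Nash flow of cost at most $\beta\opt(r)$ at every $r$.
\end{lemma}

\begin{proof}
Choose $\epsilon>0$ with $px>(1+\epsilon)\beta H(x,p)$. In particular $p>0$. Let $q_j=(1+\epsilon)^jp$ for $j=0,\dots,J$, where $q_J>\beta\ell(x)$. The network has an edge $e=(v,t)$ of latency $\ell$. For every $j$ it has a vertex $s_j$, an edge $(s_j,v)$ of latency $0$ and an edge $(s_j,t)$ of latency $q_j$. The commodities are $(v,t)$ and all pairs $(s_j,v)$ and $(s_j,t)$. The prediction is $x$ units for $(s_0,t)$ and nothing else, so $\opt(\bar r)=H(x,p)$.

Suppose that a CM has both properties. Any demand for $(s_j,v)$ alone has optimal cost $0$, so the edges $(s_j,v)$ keep latency $0$. A demand of $x$ for $(v,t)$ alone shows that $u:=\hl_e(x)\le\beta\ell(x)<q_J$.

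At $\bar r$, some Nash flow costs at most $\alpha H(x,p)<c(x)$. It therefore sends some $z<x$ units through $e$ and the rest through $(s_0,t)$. By \eqref{eq:nash}, $p\le\hl_e(z^+)\le u$. Hence there is $j$ with $u<q_j\le(1+\epsilon)u$.

Let the actual demand $r$ be $x$ units for $(s_j,t)$ alone. A Nash flow with load $z<x$ on $e$ would give $q_j\le\hl_e(z^+)\le u$, which is false. So every Nash flow sends everything through $e$ and costs $ux$. On the other hand,
\[
\opt(r)=H(x,q_j)\le\frac{q_j}{p}H(x,p)\le\frac{(1+\epsilon)u}{p}H(x,p)<\frac{ux}{\beta},
\]
a contradiction.
\end{proof}

\subsection{Polynomial Latencies}

For the latency $\ell(x)=x^d$ and $\gamma\in[1,d+1]$, the minimum in $H(1,\gamma)$ is attained at $y=(\gamma/(d+1))^{1/d}$ and equals $h_d(\gamma)$. As $\gamma$ goes from $1$ to $d+1$, the value $\alpha_d(\gamma)$ strictly decreases from the classical PoA bound to $1$, and $\beta_d(\gamma)$ strictly increases from that bound to $d+1$.

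\begin{corollary}\label{cor:poly}
Let $\gamma\in[1,d+1]$. On games with polynomial latencies of degree at most $d$, \textsc{Tangent}$(\alpha_d(\gamma))$ is $\alpha_d(\gamma)$-consistent and $\beta_d(\gamma)$-robust, and no $\alpha_d(\gamma)$-consistent CM has smaller robustness. In particular:
\begin{itemize}
\item the optimal robustness of a $1$-consistent CM is $d+1$;
\item for affine latencies and $\beta\in[4/3,2]$, the optimal consistency of a $\beta$-robust CM is $\frac{\beta^2}{4(\beta-1)}=1+\frac{(2-\beta)^2}{4(\beta-1)}$.
\end{itemize}
\end{corollary}

\begin{proof}
The zero polynomial satisfies \eqref{eq:adm}, so let $\ell$ be non-zero of degree at most $d$. For $z\in[0,1]$ we have $c(zx)\ge z^{d+1}c(x)$. Therefore
\begin{equation}\label{eq:polyH}
H(x,\gamma\ell(x))\ge c(x)\min_{0\le z\le1}\{z^{d+1}+\gamma(1-z)\}=h_d(\gamma)\,c(x).
\end{equation}
For $p\ge\gamma\ell(x)$, monotonicity of $H$ gives $c(x)\le\alpha_d(\gamma)H(x,p)$. For $p\le\gamma\ell(x)$, monotonicity of $H(x,p)/p$ gives $px\le\beta_d(\gamma)H(x,p)$. So the pair is admissible.

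Conversely, let $\beta<\beta_d(\gamma)$, and consider the Pigou instance with latency $x^d$, one unit of flow and constant $p$. If $\gamma>1$ and $p$ is slightly below $\gamma$, it violates \eqref{eq:adm} for $(\alpha_d(\gamma),\beta)$. If $\gamma=1$ and $p=1$, it violates \eqref{eq:adm} for $(\beta,\beta)$, so no CM is $\beta$-robust at all. Finally, for $d=1$ we have $\beta_1(\gamma)=4/(4-\gamma)$ and $\alpha_1(\gamma)=\beta_1(\gamma)/\gamma$, and eliminating $\gamma$ gives the stated formula.
\end{proof}

\section{Robustness at the Worst Nash Flow}\label{sec:worst}

In general games a Nash flow need not minimize the potential. We show that the bound $B_d(\gamma)$ of \eqref{eq:B}, proved for \textsc{Potential} in \cite[Theorem 2]{CCSV26}, cannot be improved by any mechanism. It also holds for \textsc{Tangent}, which is thus optimal for both notions of robustness at once.

\begin{theorem}\label{thm:worst}
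Let $\gamma\in[1,d+1]$. Over all games with polynomial latencies of degree at most $d$, not necessarily network games, the optimal PoA-robustness of an $\alpha_d(\gamma)$-consistent CM is $B_d(\gamma)$. It is attained by \textsc{Tangent}$(\alpha_d(\gamma))$.
\end{theorem}

\begin{proof}
{\bf Upper bound.} This is the usual smoothness argument. Let
\[
\kappa=\max\Big\{1,\frac{\gamma^{d+1}}{d+1}\Big\},\qquad
\mu=\max_{z\ge0}\{\gamma z-\kappa z^{d+1}\}=\frac{d\gamma}{d+1}\Big(\frac{\gamma}{\kappa(d+1)}\Big)^{1/d}.
\]
Then $\mu<1$ and $\kappa/(1-\mu)=B_d(\gamma)$. By \eqref{eq:polyH} and Lemma~\ref{lem:phi}(a) we have $\phi\le\gamma\ell$. For $y=zx$ with $z\le1$, it follows that
\[
y\phi(x)\le\gamma z\,c(x)\le(\kappa z^{d+1}+\mu)c(x)\le\kappa c(y)+\mu c(x).
\]
The inequality between the outer terms extends to $y>x$, because $\kappa c'(y)\ge c'(x)\ge\phi(x)$ there. Let $f$ be a Nash flow and $f^*$ an optimal flow for $r$. Adding the shared edges to both sides of \eqref{eq:nash} and averaging over the paths of $f$ and $f^*$, we get
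\[
\hat C(f)\le\sum_ef_e^*\,\hl_e(f_e^+)\le\sum_ef_e^*\phi_e(f_e)\le\kappa\opt(r)+\mu\hat C(f).
\]

{\bf Lower bound.} For $\gamma=1$ this follows from Corollary~\ref{cor:poly}, since $B_d(1)=\beta_d(1)$. Otherwise fix $p\in(1,\gamma)$ and a positive integer $k$. Put $\theta=h_d(p)/h_d(\gamma)<1$ and take $n\ge2k^3/(1-\theta)$. The game has edges $e_1,\dots,e_n$ of latency $x^d$, edges $g_1,\dots,g_n$ of latency $p$, and $k+1$ edges of latency $1$. Every family of one or two non-empty subsets of $E$ is a commodity. The prediction is one unit for each commodity $\{\{e_i\},\{g_i\}\}$ and nothing else.

We first show that many edges receive a jump. By consistency, some Nash flow at $\bar r$ costs at most $\alpha_d(\gamma)\,nh_d(p)=\theta n$. Let $t_i$ be its load on $e_i$, and let $u_i=\hl_{e_i}(t_i)\ge t_i^d$. At least $(1-\theta)n\ge2k^3$ indices satisfy $t_iu_i+(1-t_i)p<1$. Each such index has
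\[
1-1/p<t_i<1,\qquad u_i<1,\qquad \hl_{e_i}(t_i^+)\ge p,
\]
where the last inequality holds because $g_i$ is used. By the pigeonhole principle, $2k$ of the corresponding points $(t_i,u_i)$ lie in one square of side $1/k$. Let $t$ and $u$ be the least $t_i$ and the least $u_i$ among them. Then $w:=tu$ lies in $[w_0,1]$, where $w_0=(1-1/p)^{d+1}$. Split these $2k$ edges into two sets $A$ and $A'$ of size $k$.

We now choose the actual demand. Let $z=\min\{(p/(d+1))^{1/d},1/p\}$, so that $z^{d+1}+1-pz=1/B_d(p)$. Put $j=\lfloor zuk\rfloor\le k$ and $N=\lceil ku+1-pj\rceil$. Then $1\le N\le k+1$ and $N\le ku(1-pz)+p+2$. Let $Z$ be a set of $N$ edges of latency $1$. The demand $r$ consists of
\begin{itemize}
\item $t/\binom kj$ units for $\{A,\,S\cup Z\}$, for each $j$-subset $S$ of $A'$;
\item $t/\binom kj$ units for $\{A',\,S\cup Z\}$, for each $j$-subset $S$ of $A$;
\item $t_i-t\le1/k$ units for $\{\{e_i\}\}$, for each $e_i\in A\cup A'$.
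\end{itemize}
Let every commodity use its first path. Each $e_i\in A\cup A'$ then has load exactly $t_i$. The paths $A$ and $A'$ have latency at most $ku+1$. Each alternative is disjoint from the path in use, and its right limits sum to at least $pj+N\ge ku+1$. So this is a Nash flow, and it costs at least $2kw$.

If the commodities with two paths use their second path instead, each edge of $A\cup A'$ has load at most $zw+1/k$, and the edges of $Z$ cost $2tN$ in total. Hence
\[
\frac{\opt(r)}{2kw}\le\frac{(zw+1/k)^{d+1}}{w}+\frac{tN}{kw}\le\Big(z+\frac1{kw_0}\Big)^{d+1}+1-pz+\frac{p+2}{kw_0}.
\]
The right side tends to $1/B_d(p)$ as $k\to\infty$. Letting $p\uparrow\gamma$ completes the proof.
\end{proof}

\section{Better Trade-offs on Parallel-Link Networks}\label{sec:parallel}

We now consider parallel links with latencies $\ell_i(x)=a_ix+b_i$, where $a_i,b_i\ge0$, and rates $r,\bar r>0$. By Lemma~\ref{lem:ep}, consistency and robustness here refer to all Nash flows. Let $\alpha^*(\beta)$ be the infimum of the consistency of $\beta$-robust CMs on this class, with no bound on the number of links.

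\begin{theorem}\label{thm:parallel}
On parallel links with affine latencies, for every $\beta\in[4/3,2]$,
\[
1+\frac{(2-\beta)^2}{\beta(8-\beta)}\ \le\ \alpha^*(\beta)\ \le\ \min\Big\{\frac65,\ 1+\frac{(2-\beta)^2}{4(\beta-1)}\Big\}.
\]
Moreover, $\alpha^*(2-\delta)=1+\delta^2/12+O(\delta^{5/2})$ as $\delta\downarrow0$.
\end{theorem}

The second term of the minimum comes from Corollary~\ref{cor:poly}. The rest follows from Lemmas~\ref{lem:two}, \ref{lem:sharp} and~\ref{lem:free}, since $\beta(8-\beta)\le12$ for $\beta\le 2$.

\subsection{Two Links}

The following instance is a variant of the one in \cite[Lemma 3]{CCSV25}.

\begin{lemma}[Lower bound]\label{lem:two}
For $1\le\beta<2$, every $\beta$-robust CM for two affine links has consistency at least $1+\frac{(2-\beta)^2}{\beta(8-\beta)}$.
\end{lemma}

\begin{proof}
Let $\ell_1(x)=x$, $\ell_2(x)=\beta x+1$ and $\bar r=1/\beta>1/2$. Equating marginal costs gives
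\[
\opt(r)=r^2-\frac{(r-1/2)^2}{1+\beta}<r^2\qquad\text{for }r>1/2.
\]
Suppose that a Nash flow at $\bar r$ uses link $2$. Then $u:=\hl_1(\bar r)\ge1$ by \eqref{eq:nash}. Let $z$ be the largest load with $\hl_2(z)\le u$, or $0$ if there is none. Then $(\bar r,z)$ is a Nash flow of rate $r=\bar r+z$. Every user in it pays at least $1+\beta z=\beta r$. Its cost is thus at least $\beta r^2>\beta\opt(r)$, contradicting robustness.

So a Nash flow at $\bar r$ uses only link $1$, and the consistency is at least $\bar r^2/\opt(\bar r)=\frac{4(1+\beta)}{\beta(8-\beta)}$, which is the stated bound.
\end{proof}

\subsection{Plateau Mechanisms}

The mechanisms below never modify a constant link, so we may assume that there is at most one. We denote its latency by $b_*$, with $b_*=\infty$ if there is none. All sums over links range over the non-constant ones. Minimizing $c_i(x)-\nu x$ on each link shows that
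\begin{equation}\label{eq:dual}
\opt(r)\ge\nu r-\sum_i\frac{(\nu-b_i)_+^2}{4a_i}\qquad\text{for all real }\nu\le b_*,
\end{equation}
with equality when $\nu$ is the marginal cost of the optimal flow for $r$.

The next family extends the \textsc{Constant} mechanisms of \cite{CCSV25} by allowing any target flow and link-dependent heights.

\begin{definition}[Plateau Mechanisms]
Let $\bar f$ be a flow of rate $\bar r$ whose used links have latency at most some $L\le b_*$. Give each non-constant link a height $\Lambda_i\ge L$, with $\Lambda_i>L$ if $\bar f$ uses the constant link, such that
\begin{equation}\label{eq:window}
\min\{\Lambda_i,b_*\}-b_i\le3a_i\bar f_i.
\end{equation}
On these links set $\hl_i(x)=\ell_i(x)$ for $x\le\bar f_i$, and $\hl_i(x)=\max\{\ell_i(x),\Lambda_i\}$ for $x>\bar f_i$.
\end{definition}

The \emph{level} $\lambda$ of a Nash flow $f$ of rate $r$ is the largest modified latency of a used link. We have $\hat C(f)\le\lambda r$, and $\lambda\le\hl_i(f_i^+)$ for every link. In particular $\lambda\le b_*$. We call link $i$ \emph{charged} if $\hl_i(f_i)>\ell_i(f_i)$. In that case $f_i>\bar f_i$ and $\hl_i(f_i)=\hl_i(f_i^+)=\Lambda_i$, so $\lambda=\Lambda_i$.

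\begin{lemma}\label{lem:plateau}
Every plateau mechanism has the following properties.
\begin{enumerate}
\item[(a)] The only Nash flow of rate $\bar r$ is $\bar f$, and $\hat C(\bar f)=C(\bar f)$.
\item[(b)] A Nash flow of level at least $L$ has $f_i\ge\bar f_i$ on every non-constant link.
\item[(c)] If every charged link of a Nash flow $f$ of rate $r$ satisfies $(\Lambda_i-b_i)^2\le\Lambda_ia_i\bar f_i$, and in particular if no link is charged, then $\hat C(f)\le\frac43\opt(r)$.
\end{enumerate}
\end{lemma}

\begin{proof}
If $f_j<\bar f_j$, then $\hl_j(f_j^+)\le L$, and the inequality is strict when $j$ is non-constant. This proves (b). The flow $\bar f$ is a Nash flow, because its used links have latency at most $L$ and all right limits are at least $L$. Any other flow of rate $\bar r$ has links $i,j$ with $f_i>\bar f_i$ and $f_j<\bar f_j$, so $\hl_i(f_i)\ge L\ge\hl_j(f_j^+)$. The first inequality is strict if $j$ is the constant link, and the second is strict otherwise. This proves (a).

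For (c), apply \eqref{eq:dual} with $\nu=\lambda$. The constant link contributes a non-negative amount, so
\[
4\opt(r)-3\hat C(f)\ge\sum_i\frac{T_i}{a_i},\qquad T_i=\big(4\lambda-3\hl_i(f_i)\big)a_if_i-(\lambda-b_i)_+^2.
\]
We show that $T_i\ge0$. Write $v=a_if_i$ and $D=\lambda-b_i$. If $i$ is charged, then $T_i=\Lambda_iv-(\Lambda_i-b_i)^2\ge0$. If $D\le0$, the link is unused and $T_i=0$.

In the remaining case $v\le D$, and we claim that $D\le3v$. If $\hl_i(f_i^+)=\ell_i(f_i)$, then $D\le v$. Otherwise $f_i\ge\bar f_i$ and $\lambda\le\min\{\Lambda_i,b_*\}$, so the claim follows from \eqref{eq:window}. Hence $T_i=(D-v)(3v-D)+b_iv\ge0$.
\end{proof}

\subsection{Many Links}

Let $y$ be the optimal flow for $\bar r$. If $y$ uses the constant link, take $\bar f=y$, $L=b_*$ and $\Lambda_i=b_*+1$. Condition \eqref{eq:window} holds because $b_*-b_i\le2a_iy_i$, and no link is ever charged. This mechanism is $1$-consistent and $4/3$-robust, which suffices for both lemmas below. We therefore assume from now on that $y$ does not use the constant link. Then
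\[
y_i=\frac{(\bar\nu-b_i)_+}{2a_i}\qquad\text{for some }0<\bar\nu\le b_*.
\]

Both proofs use the same dichotomy. If the slow links can absorb much extra traffic, we postpone the release of the fast links until the optimal cost has grown. If they cannot, the optimum gains little from them, and we release the fast links at once.

\begin{lemma}\label{lem:sharp}
For $0<\delta\le1/50$, there is a $(2-\delta)$-robust CM for affine parallel links with consistency at most
\[
1+\Big(\frac13+\sqrt\delta\Big)\frac{\delta^2}{4(1-2\delta)(1-\delta)^4}=1+\frac{\delta^2}{12}+O(\delta^{5/2}).
\]
\end{lemma}

\begin{proof}
Rescale latencies and flows so that $\bar\nu=1$ and $\bar r=1/2$. A link used by $y$ then has latency $(1+b_i)/2$. Put
\[
s=\sqrt\delta<\frac17,\qquad \eta=2\sum_ib_iy_i,\qquad K=\sum_{1-\delta<b_i<1}\frac1{a_i},
\]
and note that $\opt(\bar r)=(1+\eta)/4$.

{\bf Case 1:} $K\ge1/2+s$. Take $\bar f=y$ and $L=1$. Let $\Lambda_i=1+s$ if $b_i<1/2$, and $\Lambda_i=1$ otherwise. Condition \eqref{eq:window} holds because $s<1/4$, and the mechanism is $1$-consistent. A charged link with $b_i\ge1/2$ has $b_i<1$ and $(1-b_i)^2\le(1-b_i)/2=a_iy_i$. By Lemma~\ref{lem:plateau}(c), it remains to consider Nash flows $f$ of level $1+s$.

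Such a flow has $f_i\ge y_i$ on every link. On the links counted in $K$ it has $\ell_i(f_i)\ge1+s$, and so $f_i\ge y_i+s/a_i$. Its rate is thus $r=1/2+\rho$ with $\rho\ge sK\ge s/2+s^2$. By \eqref{eq:dual} with $\nu=1$, we have $\opt(r)\ge\opt(\bar r)+\rho\ge1/4+\rho$. Therefore
\[
\frac{\hat C(f)}{\opt(r)}\le(1+s)\frac{1/2+\rho}{1/4+\rho}\le\frac{2(1+s)(1+s+2s^2)}{1+2s+4s^2}=2-\frac{2s^2(1-2s)}{1+2s+4s^2}\le2-\delta,
\]
where the last step uses $6s+4s^2\le1$.

{\bf Case 2:} $K<1/2+s$. Let $L=\min\{1,(1-\delta/2)(1+\eta)\}$ and $\Delta=1-L\in[0,\delta/2]$. Then
\begin{equation}\label{eq:cap}
L\bar r\le(2-\delta)\opt(\bar r).
\end{equation}
If $\Delta=0$, take $\bar f=y$. Otherwise $\Delta+(1-\delta/2)\eta=\delta/2$, and in particular $\eta\le\delta$. From each link used by $y$, remove the least amount $w_i$ that leaves it empty or with latency at most $L$. That is,
\[
a_iw_i=\min\Big\{\frac{1-b_i}2,\ \Big(\Delta-\frac{1-b_i}2\Big)_+\Big\}\le\frac\Delta2.
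\]
Only links counted in $K$ lose flow. The total $W=\sum_iw_i$ thus satisfies $2W\le K\Delta$ and $2(1-\delta)W\le\eta$. Writing $G=\Delta+2W$, we obtain
\begin{equation}\label{eq:WG}
W\le\frac{K}{1+K}\cdot\frac G2,\qquad G\le\Delta+\frac{\eta}{1-\delta}\le\frac{\delta}{2(1-\delta)^2}.
\end{equation}
Under $y$, the links with $b_i\ge1/2$ carry at most $\eta$ units. Hence
\[
K_0:=\sum_{b_i<1/2}\frac1{a_i}\ge2\sum_{b_i<1/2}y_i\ge1-2\delta.
\]
Add $W/(a_iK_0)$ units to each link with $b_i<1/2$, and call the resulting flow $\bar f$. Since $W\le\delta/4$, these links now have latency at most $3/4+\delta\le L$. Every link whose load changed has marginal cost $1$ under $y$, and the total rate is unchanged. By \eqref{eq:WG},
\[
C(\bar f)-C(y)=\sum_ia_i(\bar f_i-y_i)^2\le\frac{W\Delta}2+\frac{W^2}{K_0}\le\frac{WG}{2(1-2\delta)}\le\frac K{1+K}\cdot\frac{\delta^2}{16(1-2\delta)(1-\delta)^4}.
\]
As $C(y)\ge1/4$ and $K/(1+K)\le1/3+s$, the flow $\bar f$ meets the claimed bound.

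Whether or not $\Delta=0$, we use the plateau mechanism for $\bar f$ with all heights equal to $L$. Condition \eqref{eq:window} holds because each link has $\bar f_i\ge y_i$ or $a_i\bar f_i=(L-b_i)_+$. A Nash flow with no charged link has ratio at most $4/3$. Any other Nash flow has level $L$, and hence rate $r\ge\bar r$. Scaling down an optimal flow shows that $\opt(r)/r$ is non-decreasing. So \eqref{eq:cap} gives $\hat C(f)\le Lr\le(2-\delta)\opt(r)$.
\end{proof}

\begin{lemma}\label{lem:free}
There is a $6/5$-consistent and $4/3$-robust CM for affine parallel links.
\end{lemma}

\begin{proof}
Define the continuous function
\[
\xi(b)=\begin{cases}(27-17b)/32, & 0\le b<1/3,\\ (1-b)_+, & b\ge1/3.\end{cases}
\]
The sum $\sum_iL\,\xi(b_i/L)/a_i$ is continuous in $L$ and tends to $0$ as $L\downarrow0$. It is at least $\bar r$ at $L=\bar\nu$, because $\xi(b)\ge(1-b)_+/2$. Choose $L\in(0,\bar\nu]$ at which it equals $\bar r$, and rescale the latencies so that $L=1$. Let $\bar f_i=\xi(b_i)/a_i$. All links used by $\bar f$ have latency at most $1$, and $b_*\ge1$.

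Call a link \emph{fast} if $b_i<1/3$. Define
\[
\sigma_1(b)=2\xi(b)-(\tfrac54-b)_+^2,\qquad
\sigma_2(b)=\begin{cases}\frac32\xi(b)-(\frac32-b)^2, & b<1/3,\\ b\,(\frac32-b)_+, & b\ge1/3,\end{cases}
\]
and let $S_j=\sum_i\sigma_j(b_i)/a_i$ for $j=1,2$. Fast links get the height $\Lambda=1$ if $b_*\ge3/2$ and $S_1\ge0$, and the height $\Lambda=3/2$ otherwise. All other non-constant links get height $1$, which leaves them unmodified. Condition \eqref{eq:window} holds, since $\xi(b_i)\ge2/3$ on fast links.

{\bf Consistency.} By \eqref{eq:dual} with $\nu=1$, it suffices to show that
\[
6\xi(b)-\tfrac32(1-b)^2-5\xi(b)\big(\xi(b)+b\big)\ge0\qquad\text{for }b\in[0,1].
\]
On $[1/3,1]$ the left side is $(1-b)(3b-1)/2$. On $[0,1/3]$ it is a quadratic with leading coefficient $-\frac32+\frac{1275}{1024}<0$ and endpoint values $3/1024$ and $0$.

{\bf Robustness.} We first check that $8\sigma_1+\sigma_2\ge0$. For $b\ge5/4$ we have $\sigma_1=0\le\sigma_2$. On each of $[0,1/3)$, $[1/3,1]$ and $[1,5/4]$ the function is a concave quadratic. The endpoint values of these three quadratics are
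\[
(1/64,\ 43/12),\qquad(13/3,\ 0),\qquad(0,\ 5/16).
\]
Hence $8S_1+S_2\ge0$.

By Lemma~\ref{lem:plateau}(c), we need only consider a Nash flow $f$ with a charged link. That link is fast, so the level is $\Lambda\le b_*$, and $f_i\ge\bar f_i$ on every link.

If $\Lambda=1$, then $b_*\ge3/2$ and $S_1\ge0$. Since $r\ge\bar r$, inequality \eqref{eq:dual} with $\nu=5/4$ gives
\[
4\opt(r)-3\hat C(f)\ge2r-\sum_i\frac{(5/4-b_i)_+^2}{a_i}\ge S_1\ge0.
\]
If $\Lambda=3/2$, then $b_*\ge3/2$, so the choice of $\Lambda$ implies $S_1<0$. Hence $S_2>0$. The non-constant links that are not fast carry $f_i\ge(3/2-b_i)_+/a_i$, and \eqref{eq:dual} with $\nu=3/2$ gives
\[
4\opt(r)-3\hat C(f)\ge\frac32r-\sum_i\frac{(3/2-b_i)_+^2}{a_i}\ge S_2>0.\qedhere
\]
\end{proof}

\appendix
\section{Proofs Deferred from Section~\ref{sec:prelim}}\label{app}

\begin{proof}[Proof of Lemma~\ref{lem:prices}]
Extend $\hl_e$ by the value $\hl_e(0)$ to negative loads. Then $\hat\Phi$ is a finite convex function on $\mathbb R^E$. By left-continuity, its subdifferential at $(f_e)_{e\in E}$ is $\prod_e[\hl_e(f_e),\hl_e(f_e^+)]$. A point $f$ of a convex set minimizes a finite convex function over that set if and only if some subgradient $p$ at $f$ satisfies $p\cdot(g-f)\ge0$ for all $g$ in the set \cite[Theorem 27.4]{Roc70}. Applied to the polytope of feasible load vectors, this gives the first claim. For the second, a used path $P$ and an alternative $Q$ satisfy $\sum_{e\in P\setminus Q}p_e\le\sum_{e\in Q\setminus P}p_e$, which implies \eqref{eq:nash}.
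\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ep}]
For a Nash flow $f$, let $D^-$ be the maximum of $\sum_{e\in P}\hl_e(f_e)$ over used paths, or $-\infty$ if there is no flow. Let $D^+$ be the minimum of $\sum_{e\in Q}\hl_e(f_e^+)$ over all paths. By \eqref{eq:nash}, $D^-\le D^+$. We prove by induction on the network that, for every real $\pi\in[D^-,D^+]$, there are prices $p_e\in[\hl_e(f_e),\hl_e(f_e^+)]$ under which used paths have price $\pi$ and all paths have price at least $\pi$. Lemma~\ref{lem:prices} then applies.

If there is no flow, take $p_e=\hl_e(0^+)$. On a single used edge, take $p_e=\pi$. In a parallel composition, $f$ restricts to a Nash flow on each part, and the interval of each part contains $[D^-,D^+]$. We apply the induction hypothesis to both parts with the same $\pi$. In a series composition of a network with a used edge $e$, the flow restricts to a Nash flow on the smaller network. The interval $[D^-,D^+]$ is the sum of that network's interval and $[\hl_e(f_e),\hl_e(f_e^+)]$. We split $\pi$ accordingly and apply the induction hypothesis.
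\end{proof}

\end{document}
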